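# Recursive kernel density estimation for time series: an exact condition and the exact rate for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pointwise asymptotic normality of the Hall–Patil recursive density estimators, and of the Parzen–Rosenblatt estimator, for strongly mixing observations with bounded joint densities. For an arbitrary mixing rate, we give an explicit condition that is necessary and sufficient for the central limit theorem to hold for all sequences mixing at that rate. The condition admits rates slower than $k^{-2}$. We treat both the one-point mixing coefficient and Rosenblatt's coefficient, and the two answers differ. Under a restriction on the weights, we also determine the exact order of the worst-case Wasserstein error of the normal approximation.

**Keywords:** asymptotic normality; recursive kernel estimators; strong mixing; Lindeberg's method; Wasserstein distance.

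## 1 Introduction

The kernel density estimator of Rosenblatt [19] and Parzen [16] has to be recomputed whenever the sample grows. Recursive estimators, such as that of [20] and the general class of Hall and Patil [10], avoid this cost. Observations that arrive one at a time are usually dependent, so one needs to know how much dependence the usual confidence intervals can tolerate.

For the nonrecursive estimator, Robinson [18] proved asymptotic normality when the tail sums of the mixing coefficients are $o(1/k)$, that is, when the coefficients are $o(k^{-2})$. Further results are in [3] and [4], and El Machkouri [6] treated random fields with a one-point coefficient. Rates of normal approximation were obtained in [14] for coefficients $O(k^{-\kappa})$ with $\kappa>2$. Recursive estimators were studied by blocking in [2], [13] and [15]. The closest result to ours is Theorem 1 of Aboubacar and El Machkouri [1]. It gives the central limit theorem for the Hall–Patil class, with weights $w_n$ and bandwidths $h_n$, when for some $\theta\in]0,1]$
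$$\sum_k k^{1/\theta}\alpha(k)<\infty,\qquad nh_n^{d(1+\theta)}\to\infty,\qquad h_n^{d(1-\theta)}\sum_{k\le n}w_k^2=O(nw_n^2).\tag{1.1}$$
To our knowledge, none of these results goes below the rate $k^{-2}$, and none has a converse.

We improve on them in three ways. First, we replace all of (1.1) by the existence of positive integers $m_n$ such that
$$m_nh_n^d\to0\qquad\text{and}\qquad \frac1{h_n^{d}}\sum_{m_n\le k<m_n+\sqrt{nh_n^d}}\alpha(k)\to0.\tag{1.2}$$
Only $\sqrt{nh_n^d}$ coefficients enter, instead of a whole tail. Second, we prove that this condition is necessary for every mixing rate, and we find the corresponding exact condition for Rosenblatt's coefficient. Third, we give matching upper and lower bounds for the error of the normal approximation.

As in [1] and [6], the upper bounds use Lindeberg's method in the form developed by Rio [17]; see also [5] for the Wasserstein distance. We compare the sample with independent copies of the observations and never estimate the variance of the estimator. The lower bounds superpose independent perturbations at widely separated scales, a classical device for counterexamples (see [11]). Here each perturbation is a system of random intervals whose lengths are fitted to the given rate.

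Section 2 contains the model and the results, and Section 3 works out the case of polynomial rates. Section 4 collects the lemmas needed for the proofs in Section 5.

## 2 Asymptotic results

### 2.1 Presentation of the model

Let $(X_j)_{j\in\mathbb Z}$ be random vectors in $\mathbb R^d$ with a common density $f$. Stationarity is not assumed. For σ-algebras $\mathcal U,\mathcal V$, let $\alpha(\mathcal U,\mathcal V)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\mathcal U$ and $F\in\mathcal V$. With $\mathcal F_j=\sigma(X_i;\,i\le j)$, put
$$\alpha(k)=\sup_j\alpha\big(\mathcal F_{j-k},\sigma(X_j)\big),\qquad \bar\alpha(k)=\sup_j\alpha\big(\mathcal F_{j-k},\sigma(X_i;\,i\ge j)\big).$$
The first is the one-point coefficient used in [1], and the second is Rosenblatt's. Clearly $\alpha\le\bar\alpha$.

We fix $x\in\mathbb R^d$ and write $f_n(x)$ for either of the estimators
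$$f_n^{HP}(x)=\frac1{\sum_{k=1}^nw_k}\sum_{k=1}^n\frac{w_k}{h_k^d}K\Big(\frac{x-X_k}{h_k}\Big),\qquad f_n^{PR}(x)=\frac1{nh_n^d}\sum_{k=1}^nK\Big(\frac{x-X_k}{h_n}\Big).$$

### 2.2 Assumptions and theoretical results

Throughout, $K$ is a bounded probability density, $h_n>0$, $h_n\to0$ and $nh_n^d\to\infty$. The following assumptions are always in force.

**(A1)** (For $f_n^{HP}$ only.) The positive sequences $(h_n)$ and $(w_n)$ are nonincreasing, $(w_nh_n^{-d})$ is nondecreasing, and for some finite $\beta_1,\beta_2$,
$$A_n:=\frac1{nw_n}\sum_{k=1}^nw_k\to\beta_1,\qquad \frac{h_n^d}{nw_n^2}\sum_{k=1}^n\frac{w_k^2}{h_k^d}\to\beta_2 .$$
For $f_n^{PR}$ we set $A_n=\beta_1=\beta_2=1$.

**(A2)** The density $f$ is bounded and continuous at $x$, and $f(x)>0$.

**(A3)** For all $j\ne k$, the pair $(X_j,X_k)$ has a density bounded by a fixed constant $B\ge2\|f\|_\infty^2$.

Assumption (A1) consists of the standing monotonicity conditions and (H1) of [1]. Assumptions (A2) and (A3) follow from (H3) of [1], whose bound on joint densities is used there for all pairs of indices.

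A *rate* is a nonincreasing sequence $a=(a_k)_{k\ge1}$ of positive numbers tending to $0$. Let $\mathcal C(a)$ be the class of sequences with marginal density $f$ that satisfy (A3) and $\alpha(k)\le a_k$ for all $k$. Define $\bar{\mathcal C}(a)$ in the same way with $\bar\alpha$. Put
$$p_n=h_n^d,\qquad s_n=\sqrt{np_n},\qquad r_n=\lceil s_n\rceil,\qquad R_n(m)=\sum_{k=m}^{m+r_n-1}a_k,$$
$$\rho_n=\min_{m\ge1}\Big\{mp_n+\frac{R_n(m)}{p_n}\Big\},\qquad \bar\rho_n=\min_{m\ge1}\Big\{mp_n+\frac{r_n}{m+r_n}\,\frac{R_n(m)}{p_n}\Big\},$$
where $m$ runs over the integers. Thus $\rho_n\to0$ is condition (1.2) for the rate $a$. We are interested in the convergence
$$T_n:=\sqrt{nh_n^d}\,\big(f_n(x)-\mathbb Ef_n(x)\big)\xrightarrow[n\to\infty]{Law}\mathcal N(0,\sigma_x^2),\qquad \sigma_x^2=\frac{\beta_2f(x)}{\beta_1^2}\int K^2 .\tag{2.1}$$

Let $\sigma_n^2$ be the variance that $T_n$ has for independent observations. It tends to $\sigma_x^2>0$ by Lemma 1. For a standard normal variable $Z$, let
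$$W_n=\sup\big\{|\mathbb E\varphi(T_n)-\mathbb E\varphi(\sigma_nZ)|:\ \varphi\text{ is 1-Lipschitz}\big\}.$$
Let $W_n^b\le W_n$ be the same supremum restricted to $|\varphi|\le1$. Then (2.1) is equivalent to $W_n^b\to0$.

We write $u\lesssim v$ if $u\le Cv$ for all large $n$, where $C$ depends neither on $n$ nor on the summation indices. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

**Proposition 1.** *If $\beta_1<2$, then uniformly on $\mathcal C(a)$,*
$$W_n\lesssim s_n^{-1}+\rho_n\qquad\text{and}\qquad\sup_y|\mathbb P(T_n\le y)-\mathbb P(\sigma_nZ\le y)|\lesssim s_n^{-1}+\rho_n\log s_n .$$

The condition $\beta_1<2$ holds for $f_n^{PR}$, and for $w_n=n^{-\nu}$ with $\nu<1/2$. It is needed only here and in Theorem 3.

**Proposition 2.** *For every rate $a$ and every infinite set $N$ of positive integers, there is a strictly stationary sequence in $\mathcal C(a)$ such that*
$$\limsup_{n\in N}\frac{W_n^b}{(s_n^{-1}+\rho_n)\wedge1}>0 .$$
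*The same holds with $\bar{\mathcal C}(a)$ and $\bar\rho_n$ in place of $\mathcal C(a)$ and $\rho_n$.*

We can now state the main theorem.

**Theorem 1.** *For every rate $a$, the following are equivalent:*

1. *$\rho_n\to0$;*
2. *(2.1) holds for every sequence in $\mathcal C(a)$;*
3. *(2.1) holds for every strictly stationary sequence in $\mathcal C(a)$.*

If $k^2a_k\to0$, the choice $m=\lceil\epsilon/p_n\rceil$ gives $\limsup\rho_n\le\epsilon$ for every $\epsilon>0$. The first condition in (1.1) implies $k^2\alpha(k)\to0$. Taking $a_k=\alpha(k)+2^{-k}$, we recover Theorem 1 of [1] without the other two conditions in (1.1). The bias does not depend on the dependence structure, so $\mathbb Ef_n(x)$ can be replaced by $f(x)$ under the bias assumptions of Theorem 2 of [1].

**Theorem 2.** *Theorem 1 remains true with $\bar\rho_n$ and $\bar{\mathcal C}(a)$ in place of $\rho_n$ and $\mathcal C(a)$.*

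**Theorem 3.** *If $\beta_1<2$, then for every rate $a$,*
$$1\wedge\sup_{\mathcal C(a)}W_n\ \asymp\ 1\wedge\Big(\frac1{\sqrt{nh_n^d}}+\rho_n\Big).$$

The necessity statements concern whole classes and the normalization in (2.1). An individual sequence may of course behave better than its mixing rate guarantees.

## 3 A toy example

Let $a_k\asymp k^{-\kappa}$ with $\kappa>0$. Then
$$\min(m^{1-\kappa},r_nm^{-\kappa})\lesssim R_n(m)\lesssim r_nm^{-\kappa},$$
and also $R_n(m)\lesssim m^{1-\kappa}$ when $\kappa>1$. Optimizing in $m$ gives
$$\rho_n\wedge1\asymp\min\Big\{1,\ p_n^{1-2/\kappa},\ (np_n^{2\kappa-1})^{\frac1{2\kappa+2}}\Big\},\qquad \bar\rho_n\wedge1\asymp\min\Big\{1,\ p_n^{1-2/\kappa},\ (np_n^{\kappa+1})^{\frac1{\kappa+2}}\Big\}.$$
Hence:

- (2.1) holds throughout $\mathcal C(a)$ if and only if $\kappa>2$ or $nh_n^{d(2\kappa-1)}\to0$;
- (2.1) holds throughout $\bar{\mathcal C}(a)$ if and only if $\kappa>2$ or $nh_n^{d(\kappa+1)}\to0$.

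| | $h_n^d=n^{-\gamma}$, $0<\gamma<1$ | $h_n=n^{-1/(d+4)}$ |
|---|---|---|
| Required by (1.1) | $\kappa>\max\{2,\frac1{1-\gamma}\}$ | $\kappa>\max\{2,1+\frac d4\}$ |
| Exact for $\alpha$ | $\kappa>\min\{2,\frac{1+\gamma}{2\gamma}\}$ | $\kappa>\min\{2,1+\frac2d\}$ |
| Exact for $\bar\alpha$ | $\kappa>\min\{2,\frac{1-\gamma}{\gamma}\}$ | $\kappa>\min\{2,\frac4d\}$ |

Table 1: Mixing exponents that give asymptotic normality.

For $\kappa<2$, the usual bound on the variance of $T_n$ diverges (see [12]), yet (2.1) can still hold.

For $f_n^{PR}$ with $d=1$ and $\kappa>2$, the error bound for the distribution function in [14, Theorem 1] contains $h_n^{1-2/\kappa}$ and two further terms, one of which is $(n^{\kappa-1}h_n^{\kappa+1})^{-1/(4\kappa+2)}$. For the centered estimator, Proposition 1 gives $(nh_n)^{-1/2}+h_n^{1-2/\kappa}\log n$. For a geometric rate, $\rho_n\asymp p_n\log(1/p_n)$, which agrees with the upper bound in [14, Theorem 2].

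## 4 Preliminary lemmas

We often write $p,s,r$ for $p_n,s_n,r_n$. For $1\le k\le n$, set
$$(h_{n,k},\lambda_k)=\Big(h_k,\frac{w_k/p_k}{w_n/p_n}\Big)\ \text{ for }f_n^{HP},\qquad (h_{n,k},\lambda_k)=(h_n,1)\ \text{ for }f_n^{PR}.$$
Put $\omega_k=\lambda_kh_{n,k}^d$. Then $\lambda_k$ is nondecreasing with $\lambda_n=1$, and $\omega_k$ is bounded and nonincreasing with $\omega_n=p$. With $K_k(y)=K((x-y)/h_{n,k})$, define
$$\xi_k=\frac{\lambda_k}{s}\big(K_k(X_k)-\mathbb EK_k(X_k)\big),\qquad S_k=\sum_{j=1}^k\xi_j,\qquad V_k=\sum_{j=k+1}^n\mathbb E\xi_j^2,\qquad b=\frac{\|K\|_\infty}s .$$
Thus $S_n=A_nT_n$ and $V_0=A_n^2\sigma_n^2$. By (A2) and (A3),
$$|\xi_k|\le\lambda_kb,\qquad \mathbb E|\xi_j\xi_k|+\mathbb E|\xi_j|\,\mathbb E|\xi_k|\lesssim\omega_j\omega_k/s^2\quad(j\ne k).\tag{4.1}$$
Let $\xi_1^*,\dots,\xi_n^*$ be independent of each other and of $(X_j)$, with $\xi_k^*$ distributed as $\xi_k$. Let $S_n^*$ be their sum.

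We use Ibragimov's inequality [9, Theorem A.5]: for bounded real random variables,
$$|\mathrm{Cov}(Y,Y')|\le4\|Y\|_\infty\|Y'\|_\infty\,\alpha(\sigma(Y),\sigma(Y')).\tag{4.2}$$
For complex variables, with $\mathrm{Cov}(Y,Y')=\mathbb EYY'-\mathbb EY\,\mathbb EY'$, it holds with $16$ in place of $4$.

**Lemma 1.**

(i) *If $I\subset[1,n]$ is an interval of integers with right endpoint $k$, then $\sum_{j\in I}\omega_j\lesssim|I|\omega_k$.*

(ii) *For $n/2\le k\le n$, we have $\lambda_k\asymp1$, $h_{n,k}\asymp h_n$ and $\mathbb E\xi_k^2\asymp1/n$. Moreover $\sigma_n^2\to\sigma_x^2>0$.*

(iii) *If $\beta_1<2$, then $\sum_k\omega_k^2\lesssim np^2$. If $\beta_1\ge2$, then $\sum_k\omega_k^2\lesssim s$ and $r_np_n\to0$.*

(iv) *For $f_n^{HP}$, there is $\varepsilon\in]0,1]$ such that $\lambda_ks_k/s_n\lesssim(k/n)^\varepsilon$ for $1\le k\le n$.*

*Proof of Lemma 1.* By dominated convergence,
$$h^{-d}\,\mathrm{Var}\,K\big((x-X_0)/h\big)\to f(x)\int K^2\qquad(h\to0).\tag{4.3}$$
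This settles the case of $f_n^{PR}$, so consider $f_n^{HP}$, where $\omega_k=pw_k/w_n$. By monotonicity, the average of $\omega_j$ over $I$ is at most its average over $[1,k]$, which is $A_k\omega_k$. This proves (i).

Let $y_n>0$ and $Y_n=\sum_{k\le n}y_k$, and suppose that $Y_n/(ny_n)\to\beta<\infty$. If $\beta>0$, then $\log(Y_n/Y_{n-1})\sim1/(\beta n)$. Hence, for every $\epsilon>0$,
$$(k/n)^{1/\beta+\epsilon}\lesssim\frac{ky_k}{ny_n}\lesssim(k/n)^{1/\beta-\epsilon}\qquad(1\le k\le n).\tag{4.4}$$
If $\beta=0$, then $n\log(Y_n/Y_{n-1})\to\infty$, so $Y_n$ grows faster than any power of $n$. Since $w_n^2/p_n=o(n)$, it follows that $\beta_2>0$. Also $\beta_1\ge1$.

We may therefore apply (4.4) to $y_n=w_n$ and to $y_n=w_n^2/p_n$. In the second case the middle term is $(\lambda_ks_k/s_n)^2$, which gives (iv). The two cases together give $w_k\asymp w_n$ and $p_k\asymp p_n$ for $n/2\le k\le n$. With (4.3) and Toeplitz's lemma, this proves (ii).

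Put $\nu=1-1/\beta_1\in[0,1[$. By (4.4), $w_k/w_n\lesssim(n/k)^{\nu+\epsilon}$ and $w_n=n^{-\nu+o(1)}$. If $\beta_1<2$, then $\nu<1/2$ and the first claim of (iii) follows.

If $\beta_1\ge2$, then $\sum_{k\le n}w_k^2\le n^{o(1)}$. The sequence $c_n=w_n/p_n$ is at least $c_1$, so $c_n^2s\gtrsim c_n^{1/2}s=n^{(1-\nu)/2+o(1)}$. Thus $\sum_k\omega_k^2=c_n^{-2}\sum_kw_k^2\lesssim s$. Finally, $p_n\le w_n/c_1\le n^{-1/2+o(1)}$, so $r_np_n\to0$. □

For $1\le k\le n$, define
$$e_k=\inf_{m,q\ge1}\Big\{\frac{m\omega_k^2}{s^2}+\Big(\frac{\lambda_k^2}{s^2}+\frac{\lambda_k}{qs}\Big)\sum_{j=m}^{m+q-1}a_j\Big\},\tag{4.5}$$
where $m$ and $q$ are integers.

**Lemma 2.** *For every sequence in $\mathcal C(a)$ and every $C^2$ function $\psi$ with $\|\psi'\|_\infty\le1$,*
$$|\mathbb E\psi(S_k)-\mathbb E\psi(S_{k-1}+\xi_k^*)|\lesssim(1+\|\psi''\|_\infty)\,e_k .$$

*Proof of Lemma 2.* For $j<k$, put $\Gamma_j=\mathbb E\psi(S_j+\xi_k)-\mathbb E\psi(S_j+\xi_k^*)$. We set $S_j=0$ for $j\le0$, so that $\Gamma_j=0$ there. We must bound $\Gamma_{k-1}$.

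For $1\le j<k$, the function $D(u)=\psi(S_j+u)-\psi(S_{j-1}+u)$ satisfies $|D(u)-D(0)|\le\|\psi''\|_\infty|\xi_j||u|$. Since $\Gamma_j-\Gamma_{j-1}=\mathbb ED(\xi_k)-\mathbb ED(\xi_k^*)$, (4.1) gives
$$|\Gamma_j-\Gamma_{j-1}|\lesssim\|\psi''\|_\infty\,\omega_j\omega_k/s^2.\tag{4.6}$$
We also have
$$\Gamma_j=\int_{-\lambda_kb}^{\lambda_kb}\mathrm{Cov}\big(\psi'(S_j+u),\mathbf 1_{\xi_k>u}\big)\,du .$$
So (4.2) and $\lambda_j\le\lambda_k$ yield
$$|\Gamma_j-\Gamma_{j-1}|\le8\|\psi''\|_\infty\lambda_k^2b^2a_{k-j},\qquad|\Gamma_j|\le8\lambda_kb\,a_{k-j}.\tag{4.7}$$

Write $\Gamma_{k-1}=\Gamma_{k-m-q}+\sum_{k-m-q<j<k}(\Gamma_j-\Gamma_{j-1})$. For $k-j<m$, use (4.6) and Lemma 1(i). For $m\le k-j<m+q$, use the first bound in (4.7). For $\Gamma_{k-m-q}$, use the second bound in (4.7) and $a_{m+q}\le q^{-1}\sum_{j=m}^{m+q-1}a_j$. These three estimates give the three terms of (4.5). □

Let $\Theta$ be independent of everything else, with density proportional to $(\sin(u/4)/u)^4$. Then $\mathbb E|\Theta|<\infty$, and the derivative of this density is integrable. The characteristic function $\chi$ of $\Theta$ is $C^1$ and vanishes outside $[-1,1]$.

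**Lemma 3.** *The density $g$ of $b\Theta+\sum_{j>k}\xi_j^*$ satisfies $\|g'\|_1\lesssim(V_k+b^2)^{-1/2}$.*

*Proof of Lemma 3.* We always have $\|g'\|_1\lesssim1/b$, so assume that $V:=V_k\ge b^2$. Let $\phi_j$ be the characteristic function of $\xi_j$. For $|t|\le1/b$, Taylor's formula gives
$$|\phi_j(t)|\le\exp(-t^2\mathbb E\xi_j^2/3),\qquad|\phi_j'(t)|\le|t|\,\mathbb E\xi_j^2.\tag{4.8}$$
Since $t^2\mathbb E\xi_j^2\le1$ in this range, the function $F(t)=t\chi(bt)\prod_{j>k}\phi_j(t)$ satisfies, for all $t$,
$$|F(t)|\le|t|e^{-t^2V/3},\qquad|F'(t)|\lesssim(1+t^2V)e^{-t^2V/3}.$$
As in the Carlson–Beurling inequality, the Cauchy–Schwarz inequality and Plancherel's formula give
$$\|g'\|_1^2\le\int\frac{du}{V+u^2}\int(V+u^2)g'(u)^2du\lesssim V^{-1/2}\big(V\|F\|_2^2+\|F'\|_2^2\big)\lesssim V^{-1}.\qquad\square$$

**Lemma 4.** *Uniformly on $\mathcal C(a)$,*
$$W_n\lesssim\frac1s+\sum_{k=1}^n\sqrt{\frac n{n-k+1}}\;e_k .$$

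*Proof of Lemma 4.* Let $\varphi$ be 1-Lipschitz, and put $\psi_k(y)=\mathbb E\varphi(y+b\Theta+\sum_{j>k}\xi_j^*)$. Then $\|\psi_k'\|_\infty\le1$. By Lemma 1(ii), $V_k\gtrsim(n-k)/n$, and also $b^2\gtrsim1/n$. So Lemma 3 gives $\|\psi_k''\|_\infty\lesssim\sqrt{n/(n-k+1)}$. Now
$$\mathbb E\varphi(S_n+b\Theta)-\mathbb E\varphi(S_n^*+b\Theta)=\sum_{k=1}^n\big(\mathbb E\psi_k(S_k)-\mathbb E\psi_k(S_{k-1}+\xi_k^*)\big),$$
and Lemma 2 bounds each term. Removing $b\Theta$ costs $O(b)$.

Finally, the mean central limit theorem for independent centered summands [8] states that
$$|\mathbb E\varphi(S_n^*)-\mathbb E\varphi(\sqrt{V_0}Z)|\le V_0^{-1}\sum_k\mathbb E|\xi_k|^3 ,$$
and the right side is at most $b$. Since $T_n=S_n/A_n$ and $A_n\ge1$, the lemma follows. □

The next lemma is a form of Bernstein's blocking argument in which no block is discarded.

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be bounded real random variables, and split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_Q$. Let $\alpha_q$ be the mixing coefficient between the variables to the left of $I_q$ and those to its right. Then*
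$$\Big|\mathbb Ee^{\mathrm it\sum_kZ_k}-\prod_k\mathbb Ee^{\mathrm itZ_k}\Big|\le t^2{\sum}'\big(\mathbb E|Z_jZ_k|+\mathbb E|Z_j|\,\mathbb E|Z_k|\big)+16\sum_{q=2}^{Q-1}\alpha_q,$$
*where $\sum'$ runs over the pairs $j<k$ lying in the same interval or in adjacent intervals.*

*Proof of Lemma 5.* Let $B_q=\sum_{k\in I_q}Z_k$ and $P_q=B_1+\dots+B_q$, with $P_0=0$. By telescoping,
$$\Big|\mathbb Ee^{\mathrm itP_Q}-\prod_q\mathbb Ee^{\mathrm itB_q}\Big|\le\sum_{q\ge2}|\mathrm{Cov}(e^{\mathrm itP_{q-1}},e^{\mathrm itB_q})|.$$
The covariance of index $q$ equals
$$\mathrm{Cov}(e^{\mathrm itP_{q-1}}-e^{\mathrm itP_{q-2}},e^{\mathrm itB_q}-1)+\mathrm{Cov}(e^{\mathrm itP_{q-2}},e^{\mathrm itB_q}).$$
The first term is bounded by the contribution of the pairs in $I_{q-1}\times I_q$. The second vanishes for $q=2$ and is at most $16\alpha_{q-1}$ in modulus otherwise.

Inside a block, the same telescoping produces the terms $\mathrm{Cov}(e^{\mathrm it\sum_{j\in I_q,j<k}Z_j}-1,e^{\mathrm itZ_k}-1)$. These are bounded by the contribution of the pairs within $I_q$. □

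## 5 Proofs of the main results

*Proof of Proposition 1.* In (4.5), take $q=r$ and let $m$ attain the minimum defining $\rho_n$. Since $\omega_k\ge p$, we get $e_k\lesssim\rho_n\omega_k^2/(np^2)$. By Lemma 1(ii) and (iii),
$$\sum_{k=1}^ne_k\lesssim\rho_n,\qquad\max_{n/2\le k\le n}e_k\lesssim\rho_n/n.\tag{5.1}$$
Lemma 4 now gives the first bound.

For the second bound, apply Lemma 2 to $\cos(ty)/t$ and $\sin(ty)/t$. Telescoping and (4.8) give, for $0<t\le1/b$,
$$|\mathbb Ee^{\mathrm itS_n}-\mathbb Ee^{\mathrm itS_n^*}|\lesssim t(1+t)\sum_ke_ke^{-t^2V_k/3}.$$
In the same range $|\phi_k(t)-e^{-t^2\mathbb E\xi_k^2/2}|\lesssim bt^3\mathbb E\xi_k^2$, so
$$|\mathbb Ee^{\mathrm itS_n^*}-e^{-t^2V_0/2}|\lesssim bt^3e^{-t^2V_0/3}.$$
Esseen's smoothing inequality [7, Section XVI.3] bounds the Kolmogorov distance by a constant times
$$\frac b{\sqrt{V_0}}+\int_0^{1/b}|\mathbb Ee^{\mathrm itS_n}-e^{-t^2V_0/2}|\frac{dt}t\ \lesssim\ b+\sum_k\frac{e_k}{V_k+b^2}.$$
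By (5.1) and $V_k\gtrsim(n-k)/n$, this is $O(s^{-1}+\rho_n\log s)$. □

*Proof of Proposition 2.* We treat both assertions at once. Put $\iota=0$ and $\varrho_n=\rho_n$ for the first, and $\iota=1$ and $\varrho_n=\bar\rho_n$ for the second. Since $A_n\asymp1$, it suffices to find a strictly stationary sequence in the class and a number $t\in]0,1]$ such that
$$|\mathbb Ee^{\mathrm itS_n}-e^{-t^2V_0/2}|\gtrsim(s^{-1}+\varrho_n)\wedge1\tag{5.2}$$
along an infinite subset of $N$.

**Step 1: independent observations.** For fixed $t\in]0,1]$, expanding $\log\phi_k(t)$ gives
$$\mathbb Ee^{\mathrm itS_n^*}=\exp\Big(-\frac{t^2V_0}2-\frac{\mathrm it^3}6\sum_k\mathbb E\xi_k^3+O(s^{-2})\Big).$$
We have $|\sum_k\mathbb E\xi_k^3|\le bV_0$. Since $K\ge0$, (A2) and Lemma 1(ii), (iii) also give
$$s^3\sum_k\mathbb E\xi_k^3\ge\sum_{k\ge n/2}\lambda_k^3\,\mathbb EK_k^3(X_k)-C\sum_k\omega_k^2\gtrsim s^2 .$$
Therefore
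$$|\mathbb Ee^{\mathrm itS_n^*}-e^{-t^2V_0/2}|\asymp s^{-1}.\tag{5.3}$$
If $s_n\varrho_n$ is bounded on $N$, an independent sequence satisfies (5.2). Otherwise, after passing to a subset, we assume that $s_n\varrho_n\to\infty$ on $N$.

**Step 2: parameters for one sample size.** For large $n\in N$, let $m$ be the largest integer in $[1,1/p]$ such that
$$mp^2\le\Big(\frac r{m+r}\Big)^{\iota}R_n(m).$$
Since $a$ is positive, every fixed integer satisfies this inequality for large $n$. So $m$ exists and tends to infinity. By maximality, either $(m+1)p>1$ or $\varrho_n\le2(m+1)p$. Hence $v:=mp$ satisfies
$$\tfrac14(\varrho_n\wedge1)\le v\le1,\qquad p+s^{-1}=o(v).\tag{5.4}$$

Put $M=m+r$ and $\tau=r/M$. Then $M=o(n)$ and $p/\tau\le p+1/r\to0$. Define $\pi_L=a_{L-1}-a_L$ for $m<L<M$, $\pi_M=a_{M-1}$, and $\pi_L=0$ otherwise. Then $\sum_{L>k}\pi_L=a_{k\vee m}$ for $0\le k<M$, so
$$\sum_LL\pi_L=ma_m+R_n(m)\ge R_n(m)/\tau\ge mp^2\tau^{-1-\iota}.$$
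We can thus choose $c\in]0,1/10]$ so that the numbers $\mu_L=c\,\tau^{\iota-1}\pi_L/L$ satisfy
$$\tau^2\sum_LL^2\mu_L=\frac{mp^2}{10}.\tag{5.5}$$
They also satisfy
$$\tau^{1-\iota}\sum_{L>k}L\mu_L\le\frac{a_k}{10}\quad(k\ge1),\qquad\Lambda:=\sum_LL\mu_L\le\frac{p^2}{10\tau^2}\to0.\tag{5.6}$$

Let $D=\{y:\delta h_n\le\|y-x\|\le h_n/\delta\}$. Fix $\delta>0$ small enough that, for large $n$, we have $\int_Df\ge p$ and $\int_DK_k\gtrsim p$ for $n/2\le k\le n$. This is possible by (A2) and Lemma 1(ii). Since $\int_Df\lesssim p$ and $f\ge f(x)/2$ on $D$, the density $g=f\mathbf 1_D/\int_Df$ satisfies
$$g\le f\mathbf 1_D/p,\qquad\int K_k\,g\gtrsim1\quad(n/2\le k\le n).\tag{5.7}$$

**Step 3: construction of the sequence.** We choose large $n_1<n_2<\cdots$ in $N$, and give the index $l$ to the objects of Step 2 attached to $n_l$. By (5.4) and (5.6), the choice can be made inductively so that the sets $D_l$ are disjoint, $p_{n_l}\le\tau_l$, and
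$$\sum_{j>l}\Lambda_j\le\min\Big(\frac{a_{M_l}}2,\frac1{n_l^2}\Big),\qquad\Big(1+\sum_{j<l}M_j\Big)\Big(p_{n_l}+\frac1{s_{n_l}}\Big)\le\frac{v_l}l.\tag{5.8}$$
In particular $\tau_l\Lambda_l\le p_{n_l}/10$. By disjointness, (5.6) and (5.7),
$$\sum_l\tau_l\Lambda_lg_l\le\frac f{10},\qquad\sum_l\tau_l^2\Lambda_l\,g_l\otimes g_l\le\frac{f\otimes f}{10}.\tag{5.9}$$

All the random choices below are independent. At level $l\ge1$, declare each finite interval $I\subset\mathbb Z$ *open* with probability $1-\exp(-\mu^l_{|I|})$. Let $\eta_k^l$ be the indicator that $k$ lies in an open interval of level $l$. Let $\zeta_k^l$ be Bernoulli with parameter $\tau_l$.

We have $\mathbb P(\eta_k^l\zeta_k^l=1)\le\tau_l\Lambda_l$, and these bounds sum to at most $1/10$. So we may define $J_k$ as the largest $l$ with $\eta_k^l\zeta_k^l=1$, and $J_k=0$ if there is none. By (5.9),
$$g_0=\frac{f-\sum_{l\ge1}\mathbb P(J_0=l)\,g_l}{\mathbb P(J_0=0)}$$
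is a probability density with $g_0\le10f/9$. Draw $Y_k^l$ with density $g_l$ for $k\in\mathbb Z$ and $l\ge0$, and set
$$X_k=Y_k^{J_k}.$$

This sequence is strictly stationary with marginal density $f$. Distinct levels are independent, and $\mathbb P(J_j=J_k=l)\le\tau_l^2\Lambda_l$ for $j\ne k$ and $l\ge1$. So the density of $(X_j,X_k)$ is at most
$$\Big(g_0+\sum_l\tau_l\Lambda_lg_l\Big)^{\otimes2}+\sum_l\tau_l^2\Lambda_l\,g_l\otimes g_l\le2f\otimes f.\tag{5.10}$$
Thus (A3) holds.

To bound the mixing coefficients, fix $k\ge1$ and rebuild $(X_j)_{j\ge k}$ after closing all intervals that contain $0$. The rebuilt sequence is independent of $\mathcal F_0$. It differs from the original only if an open interval of some level $l$ contains both $0$ and $k$. A change in $X_k$ itself also requires $\zeta_k^l=1$ for such a level.

There are $(L-k)^+$ intervals of length $L$ containing $0$ and $k$. Hence $\alpha(k)$ (if $\iota=0$) or $\bar\alpha(k)$ (if $\iota=1$) is at most
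$$\sum_l\tau_l^{1-\iota}\sum_{L>k}L\mu_L^l .$$
Consider the first level $l$ with $M_l>k$. Earlier levels contribute nothing. This level contributes at most $a_k/10$ by (5.6), and the later ones at most $a_k/2$ by (5.8). So the sequence belongs to the required class.

**Step 4: reduction to one level.** Take $n=n_l$ with $l\to\infty$, and drop the index $l$ from $\tau,\Lambda,\mu,M,v,\eta$. The constants in Steps 4 and 5 do not depend on $t\in]0,1]$ until $t$ is fixed at the end. Put $G_k=\lambda_kK_k/s$ and
$$\Phi=\mathbb Ee^{\mathrm it\sum_kG_k(X_k)},\qquad\Phi^*=\prod_k\mathbb Ee^{\mathrm itG_k(X_k)}.$$
Then $|\Phi-\Phi^*|=|\mathbb Ee^{\mathrm itS_n}-\mathbb Ee^{\mathrm itS_n^*}|$, and $|\Phi^*|\gtrsim1$ by Step 1.

Let $X_k'$ be built like $X_k$, from the same variables, but ignoring the levels above $l$. By (5.8), replacing $X$ by $X'$ changes $\Phi$ and $\Phi^*$ by at most $2/n=o(v)$. The bound (5.10) also holds for $X'$.

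Given $\eta=(\eta_k)_{k\in\mathbb Z}$, the variable $X_k'$ has density
$$F_k=(1-\tau\eta_k)\tilde g+\tau\eta_kg_l,$$
where $\tilde g\le2f$ is the marginal density produced by the levels below $l$. By (5.9), $\mathbb E[F_j\otimes F_k]\le5f\otimes f$. Also, given $\eta$, two parts of $X'$ separated by $M'=1+\sum_{j<l}M_j$ indices are independent.

Apply Lemma 5 conditionally on $\eta$, with $Z_k=G_k(X_k')$ and blocks of length $M'$, and take expectations. By Lemma 1(iii) and (5.8), the error is at most a constant times
$$M's^{-2}\sum_k\omega_k^2\lesssim M'(p+s^{-1})=o(v).$$
Consequently
$$\Phi=\mathbb E\prod_k\int e^{\mathrm itG_k}F_k+o(v).\tag{5.11}$$

Let $\bar\eta=\mathbb E\eta_k\le\Lambda$, $\hat\phi_k=\mathbb Ee^{\mathrm itG_k(X_k')}=1+O(1/s)$, and $u_k=\lambda_k\int K_kg_l\in[0,\|K\|_\infty]$. Then $\int e^{\mathrm itG_k}F_k=\hat\phi_k\,(1+(\eta_k-\bar\eta)z_k)$, where
$$z_k=\frac\tau{\hat\phi_k}\int e^{\mathrm itG_k}(g_l-\tilde g)=\frac{\mathrm it\tau}s\big(u_k+O(\omega_k+s^{-1})\big).$$
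Because $\eta_k$ takes only the values $0$ and $1$,
$$\log(1+(\eta_k-\bar\eta)z_k)=\mathbb E\log(1+(\eta_k-\bar\eta)z_k)+(\eta_k-\bar\eta)\log\frac{1+(1-\bar\eta)z_k}{1-\bar\eta z_k}.$$
The expectation is $O(\bar\eta|z_k|^2)$, and $\sum_k\bar\eta|z_k|^2\lesssim n\Lambda\tau^2/s^2\lesssim p$ by (5.6). The last logarithm is $z_k+O(|z_k|^2)$.

For $y\in\mathbb C^n$, put
$$U(y)=\frac\tau s\sum_{k=1}^ny_k(\eta_k-\bar\eta).$$
Then (5.11) becomes
$$\Phi=(\Phi^*+o(v))\,e^{O(p)}\,\mathbb Ee^{\mathrm itU(u+u')}+o(v),\tag{5.12}$$
where $u'\in\mathbb C^n$ is deterministic and $|u_k'|\lesssim\omega_k+s^{-1}$. In particular the $u_k'$ are bounded and $\sum_k|u_k'|^2=o(n)$.

**Step 5: the effect of that level.** Put
$$Q(y)=\frac{\tau^2}{s^2}\sum_I\mu_{|I|}\Big(\sum_{k\in I\cap[1,n]}|y_k|\Big)^2 .$$
The Cauchy–Schwarz inequality and (5.5) give
$$Q(y)\le\frac v{10n}\sum_k|y_k|^2.\tag{5.13}$$
For each $L\le M=o(n)$, at least $n/3$ intervals of length $L$ lie in $[n/2,n]$. There $u_k\gtrsim1$, by (5.7) and Lemma 1(ii). So (5.5) also gives $Q(u)\gtrsim v$.

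With $\Lambda_{jk}=\sum_{I\ni j,k}\mu_{|I|}$, we have
$$\mathrm{Cov}(\eta_j,\eta_k)=e^{-2\Lambda}(e^{\Lambda_{jk}}-1)\ge e^{-2\Lambda}\Lambda_{jk}.$$
Since $u_k\ge0$, it follows that
$$\mathbb EU(u)^2\ge e^{-2\Lambda}Q(u)\gtrsim v.\tag{5.14}$$

Now reveal, one at a time, the states of the finitely many intervals of length at most $M$ that meet $[1,n]$. This writes $U(y)$ as a sum of martingale differences $(\mathbf 1_{I\text{ open}}-\mathbb P(I\text{ open}))H_I$, with $H_I$ predictable. Changing the state of $I$ affects $\eta_k$ only for $k\in I$, and $\tau M=r\le2s$. Therefore
$$|H_I|\le\frac\tau s\sum_{k\in I\cap[1,n]}|y_k|\le2\max_k|y_k|.$$
Hence $\mathbb E|U(y)|^2\le Q(y)$. If $y$ is real and bounded by a constant, we also use $e^z\le1+z+Cz^2$ for bounded real $z$. Successive conditioning then gives $\mathbb Ee^{\pm U(y)}\le e^{CQ(y)}$. By (5.13) and $v\le1$,
$$\mathbb E\cosh U(y)-1\lesssim v.\tag{5.15}$$

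Let $U=U(u+u')$. By (5.13), $\mathbb E|U(u')|^2=o(v)$ and $\mathbb EU(u)^2\lesssim v$. So (5.14) gives $|\mathbb EU^2|\ge C_1v$ for large $l$, with $C_1>0$. For complex $z$,
$$|z|^3e^{|z|}\le C\big(\cosh(4\,\mathrm{Re}\,z)+\cosh(4\,\mathrm{Im}\,z)-2\big).$$
So (5.15) gives $\mathbb E|U|^3e^{|U|}\le C_2v$. As $\mathbb EU=0$, Taylor's formula shows that $\mathbb Ee^{\mathrm itU}$ is bounded and that
$$|\mathbb Ee^{\mathrm itU}-1|\ge\Big(\frac{C_1t^2}2-\frac{C_2t^3}6\Big)v .$$

Fix $t$ small enough that the bracket is positive. By (5.12) and (5.4), $|\Phi-\Phi^*|\gtrsim v$. With (5.3) and (5.4), this proves (5.2) along $(n_l)$. □

*Proof of Theorem 1.* Clearly 2 implies 3. If 1 fails, apply Proposition 2 to an infinite set on which $\rho_n$ is bounded away from zero. The resulting stationary sequence has $W_n^b\not\to0$, so 3 fails.

Assume 1. For $f_n^{PR}$, Proposition 1 gives 2. For $f_n^{HP}$, take $q=r_k$ in (4.5), and let $m$ attain the minimum defining $\rho_k$. Since $\omega_k=\lambda_kp_k$ and $p_k=s_k^2/k$, Lemma 1(iv) gives
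$$e_k\le\frac{\rho_k}k\Big(\frac{\lambda_k^2s_k^2}{s_n^2}+\frac{\lambda_ks_k}{s_n}\Big)\lesssim\frac{\rho_k}k\Big(\frac kn\Big)^\varepsilon .$$
By Lemma 4 and Toeplitz's lemma,
$$W_n\lesssim s_n^{-1}+n^{-\varepsilon}\sum_{k\le n/2}k^{\varepsilon-1}\rho_k+\sup_{k>n/2}\rho_k\to0.\qquad\square$$

*Proof of Theorem 2.* Necessity follows from Proposition 2 as above. Suppose that $\bar\rho_n\to0$. Let $m_n$ attain the minimum defining $\bar\rho_n$, and put $\ell_n=m_n+r_n$. Since $R_n(m_n)\ge r_na_{\ell_n}$,
$$m_np_n+na_{\ell_n}/\ell_n\le\bar\rho_n.\tag{5.16}$$
The sum $S_n^*$ is asymptotically normal with the required variance. For fixed $t$ and any partition, Lemma 5 and (4.1) give
$$|\mathbb Ee^{\mathrm itS_n}-\mathbb Ee^{\mathrm itS_n^*}|\lesssim\frac1{s^2}\sum_{q=1}^Q\Big(\sum_{j\in I_q}\omega_j\Big)^2+\sum_{q=2}^{Q-1}a_{|I_q|}.\tag{5.17}$$

First let $\beta_1<2$. Along the $n$ with $m_n\le r_n$, we have $\rho_n\le2\bar\rho_n$, and Proposition 1 applies because $\bar{\mathcal C}(a)\subset\mathcal C(a)$. Along the other $n$, we have $\ell_n\le2m_n$. We then use blocks of length $\ell_n$, the last one possibly shorter. By Lemma 1(iii) and (5.16), the right side of (5.17) is $O(\ell_np_n+na_{\ell_n}/\ell_n)=O(\bar\rho_n)$.

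Now let $\beta_1\ge2$. By Lemma 1(iii) and (5.16),
$$\epsilon_k:=\sup_{j\ge k}\big(\ell_jp_j+ja_{\ell_j}/\ell_j\big)\downarrow0 .$$
Build the blocks from right to left, starting at $n$. Give the block with right endpoint $k$ the length $\lceil\ell_k(n/k)^\varepsilon\rceil$, and truncate the leftmost block at $1$.

For a block $I$ with right endpoint $k$, Lemma 1(i) and (iv) give
$$\frac1{s^2}\Big(\sum_{j\in I}\omega_j\Big)^2\lesssim|I|^2\,\frac{p_k}k\Big(\frac kn\Big)^{2\varepsilon}\lesssim|I|\,\frac{\epsilon_k}k\Big(\frac kn\Big)^\varepsilon .$$
If $I$ is not the leftmost block, then also
$$a_{|I|}\le a_{\ell_k}\le\frac{\epsilon_k\ell_k}k\le|I|\,\frac{\epsilon_k}k\Big(\frac kn\Big)^\varepsilon .$$
Since $k^{\varepsilon-1}\epsilon_k$ is nonincreasing, the right side of (5.17) is $O(n^{-\varepsilon}\sum_{k\le n}k^{\varepsilon-1}\epsilon_k)$, which tends to zero. □

*Proof of Theorem 3.* The upper bound is Proposition 1. If the lower bound failed, then $\sup_{\mathcal C(a)}W_n$ would be $o((s_n^{-1}+\rho_n)\wedge1)$ along some infinite set $N$. Since $W_n^b\le W_n$, this contradicts Proposition 2. □
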